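# A Short Proof of the Bias and Variance Expansions for Bias Reduced Local Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regressing local linear estimates on their squared bandwidths is a convenient way to remove the leading bias. Cheng, Huang, Liu and Peng (2018) state the conditional bias and variance of the resulting estimator. We give a short proof of both expansions for an independent random design, an interior point, and a bounded symmetric kernel with compact support. At the point of estimation, the regression function needs four derivatives and the design density $f$ needs two. The proof checks that a straight line approximating $1/f$ nearly solves the normal equations. After that, the bias and the variance are each a single integral. The argument works whenever $h\to0$ and $nh\to\infty$, and it reveals a bias term of order $h^2(nh)^{-1/2}$ that is absent from the original statement. The original remainders are recovered when $nh^5\to\infty$ and the variance function is differentiable at the point. We show that this bandwidth condition is necessary wherever the regression function has nonzero second derivative.

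*Key words and phrases:* Conditional bias; Equivalent kernel; Generalized jackknife; Inverse density weighting.

## 1. Introduction

The local linear estimator with bandwidth $h$ has bias of order $h^2$, and this bias is an obstacle to inference about a regression function $m$. An old remedy is to combine several bandwidths so that the leading term cancels (Schucany and Sommers, 1977; Härdle, 1986). The combination can be found by regressing the estimates on $h^2$ (Lin and Li, 2008; Wu, Liu and Zhou, 2013). Cheng, Huang, Liu and Peng (2018), hereafter CHLP, developed this method for local linear fitting, and Chang and Braun (2026) adapted it to derivatives. The main result of CHLP, their Theorem 1, gives the $h^4$ bias and the variance of the combined estimator.

Two kinds of argument are commonly used for such expansions. The first writes the estimator as a ratio of polynomials in the moments $S_{n,l}=\sum_kK_h(X_k-x_0)(X_k-x_0)^l$ and expands the moments (Ruppert and Wand, 1994; Fan and Gijbels, 1996). Reaching order $h^4$ in this way involves $S_{n,0},\dots,S_{n,5}$, the three determinants $S_{n,2}S_{n,l}-S_{n,1}S_{n,l+1}$ for $l=2,3,4$, and a second-order expansion of the reciprocal of a fourth determinant. The variance then needs a separate sandwich calculation for each pair of bandwidths. The second argument replaces the estimator by its equivalent kernel (Müller, 1987; Fan and Gijbels, 1996, Section 3.2.2). This is much shorter, but in its usual first-order form it cannot determine the $h^4$ term.

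In this paper we make the second argument accurate enough by comparing the local linear weights with $K_h(X_k-x_0)/\{nf(X_k)\}$. These are the weights of the "internal" estimator of Mack and Müller (1989) when $f$ is known. Its relation to local linear fitting is discussed by Jones, Davies and Park (1994), and we owe the comparison to that work. The step taken here is to identify the second-order difference. The local linear weights are the kernel times a straight line, and we can write down a line $\ell_0$ with

$$
f(x_0+hu)\,\ell_0(u)=1-\kappa h^2(u^2-\mu_2)+o(h^2),
$$

where $\kappa$ is a constant and $\mu_2$ is the variance of $K$. The function $u^2-\mu_2$ is orthogonal to all lines under $K$. Hence $\ell_0$ solves the normal equations up to $o(h^2)$ and sampling error. This one fact gives both the bias and the variance, with no expansion of a determinant or an inverse matrix and no sandwich formula. The only tools are Taylor's theorem and Chebyshev's inequality.

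Section 2 states the theorem and compares it with the statement of CHLP. Section 3 shows that their bias remainder requires $nh^5\to\infty$ when $m''(x_0)\ne0$, and treats other weights. Section 4 gives two examples and Section 5 a summary. All proofs are in the Supplementary Materials at the end of the paper. The confidence bands of CHLP are not considered here.

## 2. Bias Reduction

Let $(X_k,Y_k)$, $k=1,\dots,n$, be independent copies of $(X,Y)$. Write $m(x)=\mathrm E(Y|X=x)$, $\sigma^2(x)=\mathrm{Var}(Y|X=x)$ and $\mathbb X=(X_1,\dots,X_n)^T$. Fix a point $x_0$ and assume the following.

- **(C1)** $m$ is four times differentiable at $x_0$, and $\sigma^2$ is continuous and positive at $x_0$.
- **(C2)** $X$ has a density $f$ that is twice differentiable and positive at $x_0$.
- **(C3)** $K$ is a bounded symmetric probability density vanishing outside some interval $[-A,A]$.

Put $K_h(t)=K(t/h)/h$ and $\mu_j=\int u^jK(u)\,du$. The local linear estimator $\widehat m_h(x_0)$ is the value of $a_0$ at the minimum of

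$$
\sum_{k=1}^n\{Y_k-a_0-a_1(X_k-x_0)\}^2K_h(X_k-x_0).
$$

The proof shows that it is well defined with probability tending to one, and we work on that event.

Let $h_i=C_ih$, where $C_1,\dots,C_B$ are fixed positive numbers, not all equal, and put $P_j=\sum_iC_i^j$. The intercept in the least squares regression of $\widehat m_{h_i}(x_0)$ on $h_i^2$ is

$$
\widetilde m_B(x_0)=\sum_{i=1}^Bg_i\,\widehat m_{h_i}(x_0),\qquad g_i=\frac{P_4-P_2C_i^2}{BP_4-P_2^2}.
$$

Summing over $i$ gives

$$
\sum_ig_i=1,\qquad \sum_ig_iC_i^2=0,\qquad \sum_ig_iC_i^4=d:=\frac{P_4^2-P_2P_6}{BP_4-P_2^2}.\tag{2.1}
$$

By the Cauchy–Schwarz inequality, the denominator is positive and $d<0$. Define

$$
\kappa=\frac12f(x_0)\Big(\frac1f\Big)''(x_0)=\frac{f'(x_0)^2}{f(x_0)^2}-\frac{f''(x_0)}{2f(x_0)},\qquad b(x_0)=\Big(1-\frac{\mu_2^2}{\mu_4}\Big)\kappa,
$$

$$
\boldsymbol C(x_0)=\frac d2\Big[\frac1{12}m^{(4)}(x_0)-m''(x_0)b(x_0)\Big]\mu_4,\qquad \psi_{ij}^{(0)}=\int K(h_iu)K(h_ju)\,du,
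$$

and $\delta_n=(nh)^{-1/2}$.

**Theorem 1.** *Assume (C1)–(C3), and let $h\to0$ and $nh\to\infty$.*

*(i) We have*

$$
\mathrm E[\widetilde m_B(x_0)-m(x_0)\,|\,\mathbb X]=\boldsymbol C(x_0)h^4+o_p(h^4)+O_p(h^2\delta_n),\tag{2.2}
$$

$$
\mathrm{Var}[\widetilde m_B(x_0)\,|\,\mathbb X]=\frac{\sigma^2(x_0)}{nf(x_0)}\Big(\sum_{i,j=1}^Bg_ig_j\psi_{ij}^{(0)}\Big)\{1+o_p(1)\}.\tag{2.3}
$$

*(ii) If $nh^5\to\infty$, then*

$$
\mathrm E[\widetilde m_B(x_0)-m(x_0)\,|\,\mathbb X]=\boldsymbol C(x_0)h^4+o_p(h^4).\tag{2.4}
$$

*(iii) If $nh^3\to\infty$ and $\sigma^2$ is differentiable at $x_0$, then*

$$
\mathrm{Var}[\widetilde m_B(x_0)\,|\,\mathbb X]=\frac{\sigma^2(x_0)}{nf(x_0)}\sum_{i,j=1}^Bg_ig_j\{\psi_{ij}^{(0)}+o_p(1)\}.\tag{2.5}
$$

**Remark 1.** Formulas (2.4) and (2.5) are the two conclusions of Theorem 1 of CHLP, where the only bandwidth conditions displayed are $h\to0$ and $nh\to\infty$. In that generality (2.4) is false. Theorem 2 below shows that, when $m''(x_0)\ne0$, it holds if and only if $nh^5\to\infty$. Thus (ii) and (iii) cover every bandwidth sequence for which the original theorem can hold, and (2.2) is its corrected form on the whole range.

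**Remark 2.** The quantity $\psi_{ij}^{(0)}$ is of order $1/h$. If the $o_p(1)$ in the variance formula of CHLP is meant as a relative error, their formula is (2.3), which needs no further condition. Read literally, it is the finer statement (2.5). For that reading continuity of $\sigma^2$ is not enough, as the example at the end of S2 shows.

**Remark 3.** CHLP place their regularity conditions and proof in a supplement, and their main text does not define $b(x_0)$. Neither that supplement nor the text of Wu, Liu and Zhou (2013) was available to us, so the comparison of methods in Section 1 is with the standard moment calculation. Conditions (C1) and (C2) ask only for the derivatives that occur in $\boldsymbol C(x_0)$, and only at $x_0$. There is no freedom in the value of $b(x_0)$: since $d\ne0$, it is determined by (2.4) whenever $m''(x_0)\neq0$.

## 3. Extensions and Applications

### 3.1 Necessity of the Bandwidth Condition

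It is known that higher-order conditional bias expansions can need more than $nh\to\infty$; compare the condition $nh^3\to\infty$ in Theorem 3.1 of Fan and Gijbels (1996). For the present estimator the threshold can be found exactly. Put

$$
q(u)=u^2-\mu_2,\qquad L(u)=\sum_{i=1}^Bg_iC_i\,K(u/C_i)\,q(u/C_i).
$$

**Theorem 2.** *Assume (C1)–(C3), $h\to0$, $nh\to\infty$ and $m''(x_0)\ne0$. If $nh^5$ is bounded, then*

$$
\frac{\mathrm E[\widetilde m_B(x_0)-m(x_0)\,|\,\mathbb X]-\boldsymbol C(x_0)h^4}{h^2\delta_n}\ \xrightarrow{\ \mathcal D\ }\ N(0,\tau^2),\qquad \tau^2=\frac{m''(x_0)^2}{4f(x_0)}\int L^2>0.
$$

*Consequently, (2.4) holds if and only if $nh^5\to\infty$.*

### 3.2 Mean Squared Error

The additional term in (2.2) is $o_p(\delta_n)$, so it is negligible beside the standard deviation. Put $K_1(u)=\sum_ig_iK(u/C_i)/C_i$. Under the conditions of Theorem 1(i), formulas (2.2), (2.3) and the identity (S.7) below give

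$$
\mathrm E[\{\widetilde m_B(x_0)-m(x_0)\}^2\,|\,\mathbb X]=\boldsymbol C(x_0)^2h^8+\frac{\sigma^2(x_0)}{nhf(x_0)}\int K_1^2+o_p\Big(h^8+\frac1{nh}\Big).
$$

The mean squared error implied by the statement of CHLP is therefore correct on their entire bandwidth range.

### 3.3 Weighted Least Squares

The proofs use only the three sums in (2.1) and, for Theorem 2, the fact that $d\neq0$. The weighted estimator $\widetilde m_{WB}(x_0)$ of CHLP has coefficients $(P_5C_i-P_3C_i^3)/(P_1P_5-P_3^2)$. For these the three sums are $1$, $0$ and

$$
d_W=\frac{P_5^2-P_3P_7}{P_1P_5-P_3^2}<0.
$$

Hence both theorems hold for $\widetilde m_{WB}(x_0)$, with these coefficients and with $d_W$ in place of $d$.

## 4. Examples

In both examples $x_0=0$, $m(x)=x^2$, $K$ is uniform on $[-1,1]$, and $(C_1,C_2)=(1,2)$. Then $(g_1,g_2)=(4/3,-1/3)$, $d=-4$ and $\mu_4-\mu_2^2=4/45$.

**Example 1.** Let $f(x)$ be proportional to $1+\lambda x$ near zero. Then $\kappa=\lambda^2$ and $\boldsymbol C(0)=16\lambda^2/45$. As a check, the conditional bias of $\widehat m_h(0)$ is exactly $(S_{n,2}^2-S_{n,1}S_{n,3})/(S_{n,0}S_{n,2}-S_{n,1}^2)$. Replacing each moment by its expectation gives

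$$
h^2\,\frac{1/3-\lambda^2h^2/5}{1-\lambda^2h^2/3}=\frac{h^2}3-\frac{4\lambda^2}{45}h^4+O(h^6).
$$

The coefficient of $h^4$, multiplied by $d$, agrees with $\boldsymbol C(0)$.

**Example 2.** Let $X$ be uniform on $[-2,2]$, let the errors be standard normal, and take $h=n^{-1/5}$. Then $\boldsymbol C(0)=0$, $h^2\delta_n=h^4$ and $\int L^2=8/81$. By Theorem 2, the conditional bias divided by $h^4$ converges in distribution to $N(0,32/81)$, whereas (2.4) would make it converge to zero. Stronger smoothness or moment assumptions on the model therefore cannot replace the bandwidth condition.

## 5. Summary

Under (C1)–(C3), the local linear weights equal the inverse density weights times $1-\kappa h^2(u^2-\mu_2)$, up to a relative error $o_p(h^2)+O_p(\delta_n)$. Integrating these weights against the Taylor polynomial of $m$ gives the bias of the combined estimator, and squaring them gives its variance. Keeping track of the sampling error also shows for which bandwidths the remainder $o_p(h^4)$ is valid. The argument uses the symmetry of the smoothing window and does not cover boundary points.

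## Supplementary Materials

Write $U_k=(X_k-x_0)/h$ and $f_h(u)=f(x_0+hu)$, and let $\|\cdot\|$ be the supremum norm. Recall that $q(u)=u^2-\mu_2$. By the symmetry of $K$,

$$
\int Kq=\int uKq=0,\qquad \int u^2Kq=\int Kq^2=\mu_4-\mu_2^2>0.\tag{S.1}
$$

For a function $\phi$ vanishing outside a fixed bounded interval $J$, put

$$
\mathcal A[\phi]=\frac1{nh}\sum_{k:\,U_k\in J}\frac{\phi(U_k)}{f(X_k)}.
$$

For large $n$, $f_h$ is bounded and bounded away from zero on $J$. If $\phi$ is nonrandom, $\mathcal A[\phi]$ has mean $\int\phi$ and variance at most $\delta_n^2\int\phi^2/f_h$. If $\eta$ is random and vanishes outside $J$, then $|\mathcal A[\eta]|\le\|\eta\|\,\mathcal A[1_J]$. Chebyshev's inequality therefore gives

$$
\mathcal A[\phi+\eta]=\int\phi+\|\phi\|\,O_p(\delta_n)+\|\eta\|\,O_p(1),\tag{S.2}
$$

where both $\phi$ and $\eta$ may depend on $n$.

### S1. The Local Linear Weights

**Lemma 1.** *Assume (C2), (C3), $h\to0$ and $nh\to\infty$. With probability tending to one,*

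$$
\widehat m_h(x_0)=\frac1{nh}\sum_{k=1}^n\frac{K(U_k)}{f(X_k)}\{1-\kappa h^2q(U_k)+\rho_n(U_k)\}\,Y_k,
$$

*where $\rho_n$ depends on the data only through $\mathbb X$, and $\sup_{|u|\le A}|\rho_n(u)|=o_p(h^2)+O_p(\delta_n)$.*

**Proof.** Let $z(u)=(1,u)^T$, $e_1=(1,0)^T$ and $G=\mathcal A[Kf_hzz^T]$. By (S.2), $G\to f(x_0)\,\mathrm{diag}(1,\mu_2)$ in probability. So $G$ is invertible with probability tending to one, and $G^{-1}=O_p(1)$. The least squares formula reads

$$
\widehat m_h(x_0)=\frac1{nh}\sum_kK(U_k)\ell(U_k)Y_k,\qquad\text{where }\ell=\theta^Tz\text{ and }G\theta=e_1.
$$

Put $w=1/f$ and compare $\ell$ with the line

$$
\ell_0(u)=\theta_0^Tz(u):=w(x_0)+hw'(x_0)u+\tfrac12h^2w''(x_0)\mu_2 .
$$

This is the quadratic Taylor polynomial of $w(x_0+hu)$ with $u^2$ replaced by $\mu_2$. Hence $\ell_0=1/f_h-\tfrac12h^2w''(x_0)q+o(h^2)$, that is,

$$
f_h\ell_0=1-\kappa h^2q+o(h^2)\quad\text{uniformly on }[-A,A].\tag{S.3}
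$$

By (S.2), (S.3) and (S.1),

$$
G\theta_0=\mathcal A[Kf_h\ell_0z]=\int K(1-\kappa h^2q)z+o(h^2)+O_p(\delta_n)=e_1+o(h^2)+O_p(\delta_n).
$$

Therefore

$$
\theta-\theta_0=G^{-1}(e_1-G\theta_0)=o_p(h^2)+O_p(\delta_n).\tag{S.4}
$$

By (S.3) and (S.4), the function $\rho_n=f_h\ell-1+\kappa h^2q$ has the stated size. ∎

### S2. Proof of Theorem 1

*Bias.* By Taylor's theorem, uniformly on $[-A,A]$,

$$
r_n(u):=\frac{m(x_0+hu)-m(x_0)-hu\,m'(x_0)}{h^2}=\frac{m''(x_0)}2u^2+\frac{m'''(x_0)}6hu^3+\frac{m^{(4)}(x_0)}{24}h^2u^4+o(h^2).
$$

The cubic term is odd, so (S.1) gives

$$
\int K(1-\kappa h^2q)r_n=\tfrac12\mu_2m''(x_0)+\gamma h^2+o(h^2),\tag{S.5}
$$

where $\gamma=\frac1{24}\mu_4m^{(4)}(x_0)-\frac12\kappa(\mu_4-\mu_2^2)m''(x_0)$. Note that $d\gamma=\boldsymbol C(x_0)$.

A least squares line fit reproduces straight lines, so the tangent line of $m$ contributes no bias. By Lemma 1, (S.2) and (S.5),

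$$
\begin{aligned}
\mathrm E[\widehat m_h(x_0)-m(x_0)\,|\,\mathbb X]&=h^2\mathcal A[K(1-\kappa h^2q+\rho_n)r_n]\\
&=\tfrac12\mu_2m''(x_0)h^2+\gamma h^4+o_p(h^4)+O_p(h^2\delta_n).
\end{aligned}
$$

Apply this with $h_i$ in place of $h$, multiply by $g_i$ and sum. By (2.1) we obtain (2.2). Since $h^2\delta_n=h^4(nh^5)^{-1/2}$, part (ii) follows.

*Variance.* Lemma 1, applied to each $h_i$, gives

$$
\widetilde m_B(x_0)=\frac1{nh}\sum_k\frac{K_1(U_k)+\eta_n(U_k)}{f(X_k)}\,Y_k .
$$

Here $K_1(u)=\sum_ig_iK(u/C_i)/C_i$. The function $\eta_n$ is determined by $\mathbb X$, vanishes outside a fixed interval, and satisfies $\|\eta_n\|=O_p(h^2+\delta_n)$. Put $v=\sigma^2/f$ and $v_h(u)=v(x_0+hu)$. The $Y_k$ are independent given $\mathbb X$, so by (S.2),

$$
nh\,\mathrm{Var}[\widetilde m_B(x_0)\,|\,\mathbb X]=\mathcal A[(K_1+\eta_n)^2v_h]=\int K_1^2v_h+O_p(h^2+\delta_n).\tag{S.6}
$$

The substitution $t=h_ih_ju$ shows that $\int K_{h_i}(t)K_{h_j}(t)\,dt=\psi_{ij}^{(0)}$. Thus

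$$
\int K_1^2=h\sum_{i,j}g_ig_j\psi_{ij}^{(0)},\tag{S.7}
$$

and this constant is positive because $\int K_1=1$. Continuity of $v$ at $x_0$ now gives (2.3).

Under the conditions of (iii), $v$ is differentiable at $x_0$. As $K_1$ is even, $\int K_1^2v_h=v(x_0)\int K_1^2+o(h)$. Also $h^2+\delta_n=o(h)$. Dividing (S.6) by $nh$ and using $\sum_{i,j}g_ig_j=1$ gives (2.5). ∎

For the claim in Remark 2, let $f$ be constant near $x_0$, let $\sigma^2(x)=1+|x-x_0|$, and suppose $nh^3\to\infty$. By (S.6), the total remainder in the double sum of (2.5) then converges to $\int|u|K_1^2(u)\,du>0$.

### S3. Proof of Theorem 2

Suppose $nh^5$ is bounded. Then $h^2=O(\delta_n)$, and (S.4) gives $\theta-\theta_0=O_p(\delta_n)$. Put $c=m''(x_0)/2$ and $s_n=r_n-c\mu_2$, so that $s_n\to cq$ uniformly on $[-A,A]$. The first row of $G\theta=e_1$ says that $\mathcal A[Kf_h\ell]=1$. Hence

$$
h^{-2}\,\mathrm E[\widehat m_h(x_0)-m(x_0)\,|\,\mathbb X]=c\mu_2+\mathcal A[Kf_h\ell_0s_n]+(\theta-\theta_0)^T\mathcal A[Kf_hs_nz].
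$$

By (S.2) and (S.1), $\mathcal A[Kf_hs_nz]\to cf(x_0)\int Kqz=0$ in probability. The last term is therefore $o_p(\delta_n)$.

The nonrandom function $Kf_h\ell_0s_n-cKq$ tends to zero uniformly. By (S.1), (S.3) and (S.5), its integral is $\gamma h^2+o(h^2)$. So (S.2) gives

$$
\mathcal A[Kf_h\ell_0s_n]=c\,\mathcal A[Kq]+\gamma h^2+o_p(\delta_n).
$$

Apply the last two displays to each $h_i$, multiply by $g_ih_i^2$ and sum. By (2.1),

$$
\mathrm E[\widetilde m_B(x_0)-m(x_0)\,|\,\mathbb X]=\boldsymbol C(x_0)h^4+ch^2\mathcal A[L]+o_p(h^2\delta_n).
$$

Since $\int L=0$, the variable $\mathcal A[L]/\delta_n$ is a sum of $n$ independent centred terms. Each term is bounded by a constant times $\delta_n\to0$, and the total variance is $\int L^2/f_h\to\int L^2/f(x_0)$. Lindeberg's central limit theorem gives the stated limit. Moreover, by (S.1) and (2.1),

$$
\int u^2L(u)\,du=d(\mu_4-\mu_2^2)\ne0,
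$$

so $\int L^2>0$ and $\tau^2>0$.

Finally, suppose $nh^5\not\to\infty$, and pass to a subsequence on which $nh^5$ is bounded. Along it $h^4=O(h^2\delta_n)$, so (2.4) would make the ratio in Theorem 2 tend to zero in probability. This contradicts $\tau^2>0$. The converse is Theorem 1(ii). ∎
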